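# Bits per joule of integrate-and-fire neurons under time-varying drive: Small-noise capacities and the value of a leak

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Bits-per-joule calculations for a spiking neuron usually hold the synaptic drive constant between output pulses. Here the drive may be any waveform whose upper and lower bounds have ratio $k$, and pulse times are observed exactly. For the leak-free gamma and inverse Gaussian neurons with threshold $\theta\to\infty$, the Shannon capacity is $\frac12\log(\theta/2\pi e)+\log Z+o(1)$ nats per pulse. Drive held constant between pulses gives $Z=\log k$. Arbitrary waveforms give $Z=(k-1)^2/(k\log k)$ without feedback and $Z=k-1$ with feedback. We also obtain the small-noise capacity of the leaky diffusion neuron, for any fixed leak at which full drive is suprathreshold; a price on time is included unless the weakest drive is also suprathreshold. For this neuron, feedback gains nothing in the limit. Consequently, when only pulses and synaptic events cost energy, pulses are sufficiently expensive, and there is no feedback, a slightly leaky neuron delivers more bits per joule than either leak-free neuron at any threshold $\theta\ge1$. Finally, when the drive can be switched off, we find the feedback capacity of the gamma neuron exactly at every threshold.

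## I. INTRODUCTION

A claim that a neuron is energy-optimal needs a benchmark, namely the most information that its physics allows it to transmit. The search for this benchmark goes back to MacKay and McCulloch [2] and Stein [3].

Levy, Berger and Sungkar [1] derive gamma and generalized inverse Gaussian likelihoods for the interpulse interval (IPI), match them to leak-free neurons, and arrive at a bits/J statement. Their assumption *A2* holds the input intensity fixed throughout each IPI, and they single it out as an assumption to be replaced. The same restriction, one input value per IPI, underlies the capacity and efficiency results in [4–6]. It requires the input to change exactly when the neuron fires, and it excludes all use of the waveform within an interval.

For unrestricted waveforms, the classical solved case is the Poisson channel [7]. This is a neuron with a threshold of one synaptic event, and feedback does not increase its capacity. A higher threshold gives the channel a hidden state, the membrane potential. We know of no earlier capacity formula for such a neuron under arbitrary bounded drive.

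Here we remove *A2* and determine the small-noise capacity, including its constant term, with and without feedback and with and without leak. The answer bears on which neuron should be called optimal. A sender without feedback cannot know when a leak-free neuron is about to fire, and it loses a fixed amount of information per pulse as a result. A leak lets the sender entrain the pulses and recover this amount.

## II. ASSUMPTIONS, NOTATION, AND A SUMMARY OF THE RESULTS

Logarithms are natural, $h$ is differential entropy, and $D$ is relative entropy. Pulses occur at $T_1<T_2<\cdots$, with $T_0=0$. The IPIs are $Y_i=T_i-T_{i-1}$, and $N(t)$ counts pulses up to time $t$.

*B0 (drive).* The drive is a measurable function $\lambda(t)\in[1/k,1]$, and $A(t)=\int_0^t\lambda$. Except in Theorem 2, $1<k<\infty$.

*B1 (leak-free neurons).* Pulse $i$ occurs when $A$ first reaches $S_i=G_1+\cdots+G_i$. The $G_i$ are independent copies of a positive variable $G$ with density $g$, mean one, finite variance, and $E|\log g(G)|<\infty$.

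Both neurons of [1] have this form. *Neuron-1* fires at every $\theta$-th event of a Poisson process of intensity $\theta\lambda(t)$, so $G$ is gamma. *Neuron-2* is the case $\gamma=0$ of (1) below, so $G$ is inverse Gaussian. For both, we write $\operatorname{Var}G=\delta^2=1/\theta$.

*B2 (the leaky neuron).* For a fixed $0<\gamma<1$ and a Brownian motion $B$, the potential obeys
$$dX=(\lambda(t)-\gamma X)\,dt+\delta\sqrt{\lambda(t)}\,dB,\qquad X(0)=0.\tag{1}$$
When $X$ reaches 1, the neuron fires and $X$ resets to 0. Again $\theta=\delta^{-2}$.

*B3 (codes).* A code has $\mathcal M$ equiprobable messages, and its decoder sees the pulses in $[0,\tau]$. There are three classes of encoder.

- *Feedforward* (ff): the waveform depends only on the message.
- *Feedback* (fb): the waveform used during each IPI may also depend on earlier pulse times.
- *Stepwise* (st): a feedback encoder that is constant during each IPI, as in *A2*.

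A pair $(R,m)$ with $m<\infty$ is *achievable* if a sequence of codes has $\tau\to\infty$, vanishing error probability, $\tau/EN(\tau)\to m$, and $\liminf\log\mathcal M/EN(\tau)\ge R$. Thus $R$ is information per pulse and $m$ is the mean IPI. For a price $c\ge0$ per unit time, define
$$V(c)=\sup\{R-cm:(R,m)\text{ is achievable}\}.$$
In particular, $V(0)$ is the capacity per pulse.

Summary of the main results:

(*a*) For leak-free neurons, all three functions $V$ are determined with an error that vanishes with the noise (Theorem 1).

(*b*) If the drive may vanish, $V_{\rm fb}$ has an exact formula under a hazard-rate condition that Neuron-1 always satisfies (Theorem 2).

(*c*) For the leaky neuron, $V_{\rm ff}$ and $V_{\rm fb}$ share one explicit small-noise expansion (Theorem 3).

(*d*) These expansions give the optimal bits/J when pulses are expensive, and they show that a small leak increases it in the absence of feedback (Section VI).

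## III. BOUNDING A NEURON'S CAPACITY

Two standard arguments are used throughout. For the first, continue each waveform after $\tau$ with $\lambda=1$; a stepwise waveform instead keeps its value until the next pulse. Put $N'=N(\tau)+1$. Let $p_i$ be the density of $Y_i$ given the message and earlier IPIs, and let $E_i$ be the corresponding expectation.

*Lemma 1.* Along codes achieving $(R,m)$, every probability density $q$ satisfies
$$R-cm\le\limsup\frac1{EN'}\,E\sum_{i\le N'}\bigl(D(p_i\|q)-cE_iY_i\bigr).$$

*Proof:* Compare the stopped sequence $Y_1,\dots,Y_{N'}$ with an i.i.d. sequence of density $q$ stopped by the same rule. By the chain rule, its mutual information with the message is at most $E\sum_{i\le N'}D(p_i\|q)$. Fano's inequality then gives the claim, provided $ET_{N'}=\tau+o(\tau)$.

Under *B1*, $T_{N'}-\tau$ is at most a constant times $G_{N'}$, and Wald's identity gives $(EG_{N'})^2\le EN'\,EG^2=O(\tau)$. Under *B2*, Itô's formula gives $E[X^-(\tau)^2]\le\delta^2/(2\gamma)$. The drift after $\tau$ is at least $1-\gamma$, so $E(T_{N'}-\tau)$ is bounded. ∎

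*Lemma 2.* Under *B1*, draw the input at random; with feedback, draw one waveform for each IPI. Suppose that $T_n/n\to m$ almost surely and
$$P\Bigl(\log\frac{p(Y^n\mid\text{input})}{p(Y^n)}<nR\Bigr)\to0 .$$
Then $V(c)\ge R-cm$. In particular, i.i.d. waveforms indexed by a variable $x$, one per IPI, give $V(c)\ge I(x;Y)-cEY$.

*Proof:* Choose $\tau\sim nm$ so that $P(T_n>\tau)\to0$. By Shannon's random-coding bound [10], $e^{nR'}$ independent codewords have vanishing average error for every $R'<R$. Also $N(\tau)/\tau\to1/m$ in mean, because $N(\tau)$ is dominated by the renewal count of $(S_i)$. Some sequence of codebooks therefore has both properties. ∎

## IV. LEAK-FREE NEURONS AND THEIR CAPACITIES

**TABLE 1** The weight $w$ for each class of encoder

| Class | $w(t)$ on $[1,k]$ | $Z=\int_1^k w$ |
|---|---|---|
| st | $1/t$ | $\log k$ |
| ff | $k^{-(t-1)/(k-1)}$ | $(k-1)^2/(k\log k)$ |
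| fb | $1$ | $k-1$ |

The three weights increase strictly down the table for $1<t<k$.

*Theorem 1.* Assume *B1* with $\operatorname{Var}G\le\delta^2$ and $E\log^-G\le\delta$, where $\delta$ is sufficiently small. For each class and every $c\ge0$,
$$V(c)=\log\int_1^k w(t)e^{-ct}dt-h(G)+O\bigl((1+c)^2\delta^{1/4}\log(1/\delta)\bigr).$$
The implied constant depends only on $k$.

Neuron-1 and Neuron-2 satisfy the hypothesis for large $\theta$. Indeed, $\log^-G\le(1/G-1)^+$, and $1/G-1$ has mean $O(\delta^2)$ and second moment $\delta^2(1+o(1))$. For both neurons, $h(G)=\frac12\log(2\pi e/\theta)+o(1)$.

*Proof of the upper bounds:* Write $Z(c)$ for the integral, and $\hat y$ for the point of $[1,k]$ nearest $y$. Take
$$q(y)\propto w(\hat y)\exp\bigl(-c\hat y-|y-\hat y|/\sqrt\delta\bigr).$$
The normalizing integral is at most $Z(c)(1+O((1+c)\sqrt\delta))$. Since $G_i\le Y_i\le kG_i$, we have $|Y_i-\hat Y_i|\le k|G_i-1|$. Also $p_i(Y_i)=\lambda(T_i)g(G_i)$. Hence
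$$D(p_i\|q)-cE_iY_i\le\log Z(c)-h(G)+E_i\log\frac{\lambda(T_i)}{w(\hat Y_i)}+O\bigl((1+c)\sqrt\delta\bigr).\tag{2}$$

With feedback, the last expectation is nonpositive. For stepwise drive, $\lambda\hat Y_i\le G_i+k|G_i-1|$, so it is at most $k\delta$.

For feedforward drive, put $\beta=\log k/(k-1)$. Concavity gives $\log t\ge\beta(t-1)$ on $[1,k]$, and therefore
$$\log\frac{\lambda(T_i)}{w(\hat Y_i)}\le\beta\Bigl(\hat Y_i-\frac1{\lambda(T_i)}\Bigr).$$
Let $\nu$ be the renewal density of $(S_i)$. By Stone's theorem [11], it is the sum of an integrable function and a bounded function tending to one. Thus $\int_0^\tau|\nu-1|=o(\tau)$. The waveform is independent of $(S_i)$, so for every codeword
$$E\sum_{i\le N(\tau)}\frac1{\lambda(T_i)}=\int_0^\tau\nu(A(t))\,dt\ge\tau-k\int_0^\tau|\nu-1|=\tau-o(\tau).$$
On the other hand, $E\sum_{i\le N'}\hat Y_i\le\tau+o(\tau)+k\delta EN'$. The last expectation in (2) therefore contributes at most $O(\delta)$ per pulse.

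Lemma 1 now gives all three upper bounds. This part uses only $\operatorname{Var}G\le\delta^2\le1$.

*Proof of the lower bounds:* Describe a waveform by its inverse clock $U=A^{-1}$. Any absolutely continuous $U$ with $U(0)=0$ and $1\le U'\le k$ is admissible.

For stepwise drive, take $Y=\Delta G$, where $\Delta$ has density $w(t)e^{-ct}/Z(c)$. Then $h(Y)\ge h(Y|G)\ge h(\Delta)-\delta$ and $h(Y|\Delta)=h(G)+E\log\Delta$. Lemma 2 gives the claim.

With feedback, draw $x\in[0,1]$ with density proportional to $e^{-c(k-1)x}$. Restart the clock at each pulse and use
$$U(s)=s+(k-1)\bigl[(1-\delta)\min(s,x)+\delta xs\bigr],\qquad Y=U(G).$$
Then $P(G<x)=O((1+c)\delta)$ and $EY\le1+(k-1)Ex$. Changing variables in $G$ and in $x$, respectively, gives
$$h(Y|x)\le h(G)+k\delta+P(G<x)\log k,$$
$$h(Y)\ge h(Y|G)\ge h(x)+\log\bigl((k-1)(1-\delta)\bigr)-P(G<x)\log(1/\delta)-\delta .$$
Lemma 2 again gives the claim.

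The feedforward code is constructed in APPENDIX A. ∎

The timing noise of a pulse is proportional to $1/\lambda$ at the moment of firing, and feedback lets the sender apply full drive at that moment. A feedforward sender cannot arrange this. Its waveform must also produce maximum-entropy IPIs at every possible phase of the hidden potential, which is the task solved in APPENDIX A.

We next allow $\lambda\in[0,1]$. Let $r(s)=g(s)/P(G>s)$ be the hazard rate of $G$.

*Theorem 2.* Assume *B1* with $g>0$ and $\lambda\in[0,1]$, and let $c>0$. Suppose there is $t_*\in[0,\infty]$ such that $r$ is nondecreasing and at most $c$ on $(0,t_*)$, and at least $c$ on $(t_*,\infty)$. Let $q_c$ be the density with hazard rate $\min(r,c)$. Then
$$V_{\rm fb}(c)=D(g\|q_c)-c.$$

*Proof:* The function
$$\psi(y):=-\log q_c(y)-cy=-\log\min(r(y),c)-\int_0^y(c-r)^+$$
is nonincreasing, and it is constant beyond $t_*$. Since $Y_i\ge G_i$ and $\lambda\le1$,
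$$D(p_i\|q_c)-cE_iY_i\le E\psi(G)-h(G)=D(g\|q_c)-c.$$
Lemma 1 gives the upper bound.

For the lower bound, put $Q(s)=\int_0^s\max(1,r/c)$. Then $Q(G)$ has density $q_c$, and $\psi(Q(G))=\psi(G)$. Let $x$ be uniform on $[0,\varepsilon)$, and let $U(s)-s$ be the least point of $x+\varepsilon\mathbb Z$ that is at least $Q(s)-s$. This describes a drive that is off during the initial delay and the jumps of $U$, and equal to one otherwise.

The map $U$ is an injective piecewise translation, so $Y=U(G)$ has $h(Y|x)=h(G)$. Moreover, $Y-Q(G)$ is uniform on $[0,\varepsilon)$ and independent of $G$. Consequently
$$I(x;Y)-cEY\ge h(Q(G))-cEQ(G)-h(G)-c\varepsilon=E\psi(G)-h(G)-c\varepsilon .$$
Apply Lemma 2 and let $\varepsilon\to0$. ∎

*Example 1:* The hazard rate of Neuron-1 is nondecreasing, so Theorem 2 applies for all $\theta$ and $c$. When $t_*$ is finite, the optimal IPI density follows the gamma density up to $t_*$ and is exponential afterwards. For $\theta=1$ and $c<1$, we get $V_{\rm fb}(c)=-\log c-1$. Its zero, $c=1/e$, is the Poisson channel's capacity per unit time [7]. The hazard rate of Neuron-2 rises to one maximum and then falls to $\theta/2$ [12], so the theorem applies whenever $c\le\theta/2$.

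## V. A LEAK CAN REPLACE FEEDBACK

Without noise, the IPIs of the leaky neuron range from
$$t_{\min}=-\gamma^{-1}\log(1-\gamma)\qquad\text{to}\qquad t_{\max}=-\gamma^{-1}\log(1-k\gamma),$$
where $t_{\max}=\infty$ if $k\gamma\ge1$.

If the threshold is ignored, the potential at time $t$ after a reset is Gaussian with mean $x(t)$ and variance $\delta^2v(t)$. Here $x'=\lambda-\gamma x$ and $v'=\lambda-2\gamma v$, with $x(0)=v(0)=0$. Subtracting these equations gives
$$v(t)=x(t)-\gamma\int_0^te^{-2\gamma(t-s)}x(s)\,ds.\tag{3}$$
Among trajectories with $x\le1$ and $x(t)=1$, the highest one therefore has the least variance. For $t_{\min}\le t\le t_{\max}$, this trajectory is
$$x_t^*(s)=\min\Bigl\{\frac{1-e^{-\gamma s}}\gamma,\ \ \frac1{k\gamma}+\Bigl(1-\frac1{k\gamma}\Bigr)e^{\gamma(t-s)},\ \ 1\Bigr\}.\tag{4}$$
The first term is full drive from the reset, and the second is weakest drive ending at threshold. Let $v_*(t)\in[\frac12,1]$ be the value of (3) on this trajectory, and put
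$$w_\gamma(t)=\frac{1-\gamma}{\sqrt{v_*(t)}}.$$

*Theorem 3.* Assume *B2*. Fix $k$, $\gamma$ and $c>0$; the value $c=0$ is also allowed if $k\gamma<1$. As $\delta\to0$, both $V_{\rm ff}(c)$ and $V_{\rm fb}(c)$ equal
$$\log\int_{t_{\min}}^{t_{\max}}w_\gamma(t)e^{-ct}dt-\tfrac12\log(2\pi e\delta^2)+o(1).$$

*Proof:* We have $V_{\rm ff}\le V_{\rm fb}$. APPENDIX B proves the upper bound on $V_{\rm fb}$, and APPENDIX C proves the lower bound on $V_{\rm ff}$. ∎

As $\gamma\to0$, the interval of integration tends to $[1,k]$ and $w_\gamma\to1$. This is the *feedback* row of Table 1. Thus, with the limit $\delta\to0$ taken first, an arbitrarily small leak raises the feedforward capacity by
$$\log\frac{k\log k}{k-1}>0\quad\text{nats per pulse.}$$

## VI. THE CAPACITIES DETERMINE THE BITS/J

Charge $\mathcal E_0$ for each pulse and $\mu_w$ for each synaptic event. As in [1], leave out costs proportional to time. A code then uses expected energy $\mathcal E_0EN(\tau)+\mu_w\theta EA(\tau)$. Let $\eta^*$ be the supremum of the information reliably sent per joule, over codes and over thresholds $\theta\ge1$. Let $\mathcal W$ be the inverse of $x\mapsto xe^x$.

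*Corollary.* Fix $k$ and let $\mathcal E_0/\mu_w\to\infty$.

(i) For Neuron-1 and Neuron-2, with $Z$ from Table 1,
$$\mathcal E_0\eta^*=\tfrac12\mathcal W\Bigl(\frac{\mathcal E_0}{2\pi e^2\mu_w}\Bigr)+\log Z+o(1).\tag{5}$$

(ii) For the leaky neuron with fixed $\gamma<1/k$ and no feedback, $\mathcal E_0\eta^*$ is at least the right side of (5) with $Z=\sqrt{1-k\gamma}\int_{t_{\min}}^{t_{\max}}w_\gamma$.

(iii) Fix a sufficiently small $\gamma>0$. For all sufficiently large $\mathcal E_0/\mu_w$, the leaky neuron without feedback has strictly larger $\eta^*$ than Neuron-1 or Neuron-2 under feedforward or stepwise drive.

*Proof:* For a leak-free neuron, Wald's identity gives $EA(\tau)\sim EN(\tau)$. Its efficiency is therefore $V(0)/(\mathcal E_0+\mu_w\theta)$. By Theorem 1, $V(0)=\frac12\log(Z^2\theta/2\pi e)+o(1)$, and the upper bound proved there keeps $V(0)$ bounded for bounded $\theta\ge1$. Differentiation gives
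$$\max_\theta\frac{\frac12\log(Z^2\theta/2\pi e)}{1+\mu_w\theta/\mathcal E_0}=\tfrac12\mathcal W\Bigl(\frac{Z^2\mathcal E_0}{2\pi e^2\mu_w}\Bigr).$$
The maximizer tends to infinity, so rounding it costs $o(1)$. Since $\mathcal W(ax)-\mathcal W(x)\to\log a$, statement (i) follows.

For the leaky neuron, integrating (1) gives $EA(\tau)\le EN(\tau)+1+\gamma\tau$. Since $\tau\le kA(\tau)$, its synaptic energy per pulse is asymptotically at most $\mu_w\theta/(1-k\gamma)$. Theorem 3 and the same maximization give (ii). The constant $Z$ in (ii) tends to $k-1$ as $\gamma\to0$, which gives (iii). ∎

*Example 2:* The second example of [1] has $k\approx19.75$ and a threshold of 500. For these values, the main terms of Theorem 1 are 4.01 bits per pulse for stepwise drive, 5.01 for feedforward drive, and 6.66 with feedback. The main term for a slightly leaky neuron without feedback also tends to 6.66. These figures omit the error terms.

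## VII. SUMMARY AND CONCLUSIONS

Under *A2* and with no price on time, the distribution $p(\lambda)\propto1/\lambda$ of [1] is asymptotically capacity-achieving. Once *A2* is removed, the same neuron transmits more, even without feedback. A maximum-entropy description survives: the codes above generate IPIs from a density proportional to $w(t)e^{-ct}$, where $w$ depends on what the sender can know about the membrane potential.

Leak-free integration is attractive when a constant rate is to be estimated from one interval. When the drive may vary and the sender has no feedback, it is not bits/J-optimal in the regime of the Corollary, because the neuron never forgets its timing errors.

## VIII. REMARKS

*A. Earlier work and borrowed ideas.* The stepwise row of Table 1 is a small-noise formula of the familiar kind [3], included for comparison. Queues provide a related family of timing channels, in which feedback is useless for exponential service [8] but can help otherwise [9].

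Recursion (6) below is the box-ball system with a finite carrier of Takahashi and Matsukidaira [13]. Croydon and Sasada [14] showed that truncated exponential laws are invariant for it. Here the carriers of all capacities are assembled into one waveform, and the invariance is made robust to a drifting sampling phase.

It is well known that leaky neurons lock to their input while perfect integrators do not [15–17]. Theorem 3 determines how much capacity this is worth. The comparison with a straight boundary in APPENDIX B follows Strassen's tangent method [18].

*B. Scope.* The drive has no bandwidth limit, and the axon adds no jitter. The codes use long blocks, whereas [1] requires pulse-by-pulse decoding; for such decoders the capacities here serve as upper bounds. The leak is treated only in the diffusion model (1). The feedforward capacity at a fixed noise level is not determined exactly.

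## IX. APPENDIX

Auxiliary symbols are local to each part.

### A. The feedforward code for Theorem 1

Put
$$b=c(k-1)+\log k,\qquad z=\int_0^1e^{-bx}dx,\qquad L=\lceil\delta^{-1/4}\rceil,\qquad\varepsilon=\delta^{3/4}.$$
Then $Z(c)=(k-1)ze^{-c}$ and $1\le1/z\le1+b$.

*One block.* Let $x_1,\dots,x_L$ be independent with density $e^{-bx}/z$ on $[0,1]$ and mean $\bar x$. For $u\in[0,1]$, define $a_0(u)=0$ and
$$a_j(u)=\operatorname{median}\{x_j-1+u,\ \ u-a_{j-1}(u),\ \ x_j\}.\tag{6}$$
By induction, $a_j$ is continuous and piecewise linear with slopes 0 and 1, with $a_j(0)=0$ and $a_j(1)=x_j$. Hence
$$W(0)=0,\qquad W(j)-W(j-u)=a_j(u)$$
defines a function on $[0,L]$ with slopes 0 and 1.

Fix phases $u_1=u\in(\varepsilon,1-\varepsilon)$ and $u_2,\dots,u_L$ within $\varepsilon$ of $u$. Put $\alpha_0=0$ and $\alpha_j=a_j(u_j)$. The successive increments of $W$, sampled at $0$ and the points $j-u_j$, are
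$$y_j=x_j+\alpha_{j-1}-\alpha_j .$$
Let $s_j=x_j+a_{j-1}(u)$. Cell $j$ falls into one of three cases:

- *low* if $s_j\le u$, and then $a_j(u)=x_j$;
- *high* if $s_j\ge1$, and then $a_j(u)=x_j-1+u$;
- *middle* otherwise, and then $a_j(u)=u-a_{j-1}(u)$.

Call the block *separated* if every $s_j$ is farther than $L\varepsilon$ from both $u$ and $1$. Let $\iota$ be the first cell that is not middle, or $L+1$ if there is none.

*Lemma 3.* The block is separated with probability at least $1-4L^2\varepsilon(1+b)$. Restricted to the event that it is separated and $\iota=i$, the law of $(y_j)_{j\ne1,i}$ has density at most
$$2z^{-L}\exp\Bigl(-b\sum_{j\ne1,i}y_j\Bigr).$$

*Proof:* Given the earlier variables, $s_j$ has density at most $1+b$. This proves the first statement.

In a separated block, each cell has the same case at all phases in $[u-\varepsilon,u+\varepsilon]$. Each $a_j$ is therefore affine there, with slope determined by the sequence of cases. Fix that sequence and suppose $i\le L$. Then $\alpha_j$ is constant for $j<i$. It equals $x_j$ plus a constant in a low or high cell, and $-\alpha_{j-1}$ plus a constant in a middle cell.

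Consider the map
$$x\mapsto\bigl((y_j)_{j\ne i},\,\alpha_L\bigr).$$
It is composed of the translations $x_j\mapsto y_j$ for $j<i$, the translation $x_i\mapsto\alpha_i$, and the steps $(x_j,\alpha_{j-1})\mapsto(y_j,\alpha_j)$ for $j>i$. Each has determinant $\pm1$.

Now suppose that two separated points $x,x'$ with $\iota=i$ have the same image. We show by backward induction that $|\alpha_j-\alpha_j'|\le2\varepsilon(L-j)$ and that their cases agree for $j>i$. We have
$$s_j=y_j+\alpha_j+[a_{j-1}(u)-a_{j-1}(u_{j-1})],$$
and for both points the bracket lies between $0$ and $u-u_{j-1}$. Thus $|s_j-s_j'|<2L\varepsilon$, and separation forces the same case. In a low or high cell, $y_j$ determines $\alpha_{j-1}$. In a middle cell,
$$\alpha_{j-1}=u_j-\alpha_j+[a_{j-1}(u_{j-1})-a_{j-1}(u_j)].$$
This bracket lies between $0$ and $u_{j-1}-u_j$, so the discrepancy grows by at most $2\varepsilon$. This completes the induction.

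Only the case of cell $i$ can differ, so the map is at most two-to-one. The density of $x$ is $z^{-L}e^{-bW(L)}$, and $W(L)\ge\sum_{j\ne1,i}y_j$. The coordinates $y_1$ and $\alpha_L$ lie in $[0,1]$, and integrating them out gives the bound. If $i=L+1$, the map $x\mapsto y$ is a translation, and the bound follows in the same way. ∎

*The random codeword.* Concatenate independent blocks to define $W$ on $[0,\infty)$. Let
$$\xi(s)=\sum_{r\ge1}2^{-r}\xi_{r,\lfloor2^rs\rfloor},$$
where the $\xi_{r,j}$ are independent and uniform on $[0,1]$. This dither will control the few IPIs that Lemma 3 does not cover. Use the inverse clock
$$U(s)=s+(k-1)\Bigl[(1-\delta)W(s)+\delta\int_0^s\xi\Bigr].$$
Then $1\le U'\le k$ and $T_i=U(S_i)$. Almost surely, $T_n/n\to m=1+(k-1)\bar x+O(\delta)$.

*The conditional density.* The walk $S_i\bmod L$ has absolutely continuous steps, so it is ergodic with uniform invariant law. Given $S=(S_i)$, the terms $W'(S_i)$ from different blocks are independent. Each block contains $o(n)$ of the first $n$ samples. Chebyshev's inequality and the ergodic theorem therefore give $n^{-1}\sum_{i\le n}W'(S_i)\to\bar x$ in probability.

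Now $p(Y^n|U)=\prod g(G_i)/U'(S_i)$, and $\log U'\le W'\log k+k\delta$. Hence, with probability tending to one,
$$n^{-1}\log p(Y^n|U)\ge-h(G)-\bar x\log k-2k\delta.\tag{7}$$

*The output density.* Call a block *aligned* if some $S_r$ lies in its first cell, farther than $\varepsilon$ from the ends, and $|S_{r+j}-S_r-j|\le\varepsilon$ for $0<j<L$. By the ergodic theorem and Kolmogorov's inequality, the limiting proportion of aligned blocks is at least $(1-2\varepsilon)(1-L\delta^2/\varepsilon^2)$. Given $S$, Lemma 3 applies independently to these blocks.

Consider the aligned blocks whose $L$ samples are among the first $n$. There are at most $n/L$ of them. Label each by $\iota$ if it is separated, and by a failure symbol otherwise. Call an IPI *regular* if it corresponds to an index $j\ne1,\iota$ of a separated block, and *irregular* otherwise.

Write $y_i=W(S_i)-W(S_{i-1})$. For some $\kappa=O((1+b)\delta^{1/4})$, the following event $\mathcal T$ has probability tending to one:
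$$\#\{\text{irregular }i\le n\}\le\kappa n,\qquad\sum_{i\le n}\log^-G_i\le2\delta n,\qquad\sum_{\rm regular}y_i\ge n(\bar x-\kappa-3\delta).$$
The last inequality uses $W(S_n)/n\to\bar x$ and $y_i\le1+|G_i-1|$.

Fix $S$ and a sequence of labels. For each irregular $i$, select a dyadic interval in $(S_{i-1},S_i)$ whose length is between one quarter and one half of $\min(G_i,1)$. Its dither variable affects only $Y_i$, with coefficient at least $(k-1)\delta\min(G_i,1)^2/16$.

Condition on all the unselected dither variables. Each regular $Y_i$ is then $(k-1)(1-\delta)y_i$ plus a constant. By Lemma 3, the law of $Y^n$, restricted to these labels and to $\mathcal T$, has density at most
$$2^{n/L}\,\bigl[(k-1)(1-\delta)z\bigr]^{-n}\,e^{-bn(\bar x-\kappa-3\delta)}\,(16/\delta)^{\kappa n}\,e^{4\delta n}.$$
Remove the conditioning on the dither, sum over the at most $(L+2)^{n/L}$ label sequences, and average over $S$. For every Borel set $F$, this gives $P(Y^n\in F,\mathcal T)\le e^{-nH}\operatorname{vol}(F)$, where
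$$H=\log\bigl((k-1)z\bigr)+b\bar x-O\bigl((1+b)^2\delta^{1/4}\log(1/\delta)\bigr).$$

The set on which $p(y^n)>e^{-nH+\sqrt n}$ has volume at most $e^{nH-\sqrt n}$, so its probability tends to zero. Together with (7), this verifies the hypothesis of Lemma 2 for $R=H-h(G)-\bar x\log k-3k\delta$. The terms in $\bar x$ cancel in $R-cm$, by the choice of $b$. What remains is $\log((k-1)z)-c-h(G)$, up to the stated error. ∎

### B. The upper bound in Theorem 3

Fix any waveform for one IPI. All estimates below are uniform in this waveform and in $t$.

Let $X^\circ$ solve (1) without resets, and let $Y$ be its first hitting time of 1. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put
$$\bar F(t)=P(Y>t),\qquad z(t)=\frac{1-x(t)}{\delta\sqrt{v(t)}},\qquad J=\phi\circ\Phi^{-1}.$$

*Comparison with a line.* Start at $X^\circ(s)=\xi<1$, and define
$$a=\int_s^t\lambda(r)e^{2\gamma(r-s)}dr,\qquad b=e^{\gamma(t-s)}-\xi-\int_s^t\lambda(r)e^{\gamma(r-s)}dr.$$
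In the clock $a$, the neuron fires when $\delta\tilde B(a)$ reaches $b$, where $\tilde B$ is a Brownian motion. The boundary has slope
$$\frac{db}{da}=-\Bigl(1-\frac\gamma\lambda\Bigr)e^{-\gamma(t-s)}\ge-(1-\gamma).$$
The line of slope $-(1-\gamma)$ through $(a,b)$ therefore lies above the boundary before $a$ and below it afterwards. A first crossing of the boundary during $(a,a+h]$ forces a first crossing of the line during that interval.

The first-passage density for the line at $a$ is $1-\gamma+b/a$ times the density of $\delta\tilde B(a)$ at $b$. Returning to real time, the firing time has a density bounded by
$$e^{\gamma(t-s)}\bigl(1-\gamma+|b|/a\bigr)\,\pi(\xi),\tag{8}$$
where $\pi(\xi)$ is the transition density of $X^\circ$ from $(s,\xi)$ to $(t,1)$.

Let $p$ be the density of $Y$. Taking $s=0$ in (8) shows that $p(t)=o(1)$ for $t\le t_{\min}/2$.

For larger $t$, the function $v$ is bounded above and away from zero. Take $s=t-\delta^{3/2}$ and average (8) over paths with $Y>s$. Given $X^\circ(t)=1$, the variable $b/a$ is Gaussian with mean $O(\delta|z|)$ and standard deviation at most $\delta/\sqrt a=O(\delta^{1/4})$. It follows that
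$$\delta p(t)\le\frac{1-\gamma}{\sqrt{v(t)}}\,\phi(z(t))\,P\bigl(Y>s\mid X^\circ(t)=1\bigr)+O(\delta^{1/4}).\tag{9}$$
In particular $p=O(1/\delta)$, and so $\bar F(s)-\bar F(t)=O(\sqrt\delta)$.

*The survival factor.* The covariances of $X^\circ$ are nonnegative, so $P(Y>s\mid X^\circ(t)=y)$ is nonincreasing in $y$. Put $P_*=P(Y>s,\,X^\circ(t)\le1)$. Then
$$\Phi(z)\,P\bigl(Y>s\mid X^\circ(t)=1\bigr)\le P_*\le\Phi(z).$$
Since $\phi/\Phi$ is decreasing, $P_*\phi(z)/\Phi(z)\le J(P_*)$. Also $\bar F(t)\le P_*\le\bar F(s)$, and $J$ is uniformly continuous. Thus (9) gives
$$\delta p(t)\le\frac{1-\gamma}{\sqrt{v(t)}}\min\bigl\{\phi(z(t)),\,J(\bar F(t))\bigr\}+o(1).\tag{10}$$

*The variance.* For every $r\le t$, we have $\bar F(t)\le\Phi(z(r))$. The minimum in (10) is therefore $o(1)$ unless $x(t)\ge1-\sqrt\delta$ and $x\le1+\sqrt\delta$ on $[0,t]$. In that remaining case, $t$ is within $o(1)$ of its nearest point $\hat t\in[t_{\min},t_{\max}]$. Moreover, (3) and (4) give $v(t)\ge v_*(\hat t)-o(1)$.

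Extend $w_\gamma$ by zero, fix $\varepsilon>0$, and put $w^\varepsilon(t)=\varepsilon+\sup_{|t'-t|\le\varepsilon}w_\gamma(t')$. For all sufficiently small $\delta$, we have shown that
$$\delta p(t)\le w^\varepsilon(t)\bigl(J(\bar F(t))+\varepsilon\bigr).$$
Let $c>0$ and take $q\propto w^\varepsilon e^{-ct}$. Since $\bar F(Y)$ is uniform,
$$D(p\|q)-cEY\le\log\int_0^\infty w^\varepsilon(t)e^{-ct}dt-\log\delta+\int_0^1\log(J+\varepsilon).$$
Apply Lemma 1, and then let $\varepsilon\to0$. Because $\int_0^1\log J=-\frac12\log(2\pi e)$, this is the required bound.

If $k\gamma<1$, the drift below threshold is at least $1/k-\gamma$, so $m\le k/(1-k\gamma)$. Hence $V(0)\le V(c)+ck/(1-k\gamma)$, and the case $c=0$ follows by letting $c\to0$. ∎

### C. The feedforward code for Theorem 3

Fix $\varepsilon>0$ and a nondegenerate compact interval $\mathcal I\subset(t_{\min},t_{\max})$. Put $Z_{\mathcal I}=\int_{\mathcal I}w_\gamma e^{-ct}dt$. Let $f=w_\gamma e^{-ct}/Z_{\mathcal I}$ on $\mathcal I$, and let $m$ be its mean. Write $\ell=\log(1/\delta)$ and $M(t)=\delta\int_0^t\sqrt\lambda\,dB$. Constants may depend on all the fixed parameters, but not on $\delta$.

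*Cycles.* A *cycle* is a waveform that takes the noiseless potential from 0 to 1. For small $a>0$, let $1-a'$ be the level from which full drive reaches threshold in time $a$.

The *data cycle* of length $\Delta\in\mathcal I$ first follows the highest trajectory that stays at or below $1-a'$ and is at that level at time $\Delta-a$. This trajectory is constructed as in (4). The cycle then uses full drive. For small enough $a$, every data cycle has $\lambda=1$ during its first and last $a$ time units, and $v(\Delta)\le(1+\varepsilon)v_*(\Delta)$.

The *synchronizing cycle* also has $\lambda=1$ during its first and last $a$ time units. In between, it has $\lambda=\lambda_0:=\max\{1/k,(1+\gamma)/2\}$. Since $\gamma<\lambda_0<1$, its length $\Delta_0$ is finite.

*Blocks.* Put $K=\lceil\delta^{-2}\rceil$ and $L=K^2$. Draw inner codewords $(\Delta_1,\dots,\Delta_L)$ independently from $f^{\otimes L}$, conditioned on $|\sum\Delta_i-Lm|\le L^{2/3}$. The conditioning event has probability at least one half. A block consists of:

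1. full drive for a time $\Theta$, uniform on $[0,1]$;
2. $K$ synchronizing cycles, ending at a time $t_0$;
3. the $L$ data cycles of the codeword, ending at $t_1,\dots,t_L$;
4. full drive until the total duration is $2+K\Delta_0+Lm+L^{2/3}$.

Each block has its own independent $\Theta$ and inner codebook. These are part of the code and are known to the decoder.

Call a block *quiet* if $|M(t)-M(t')|\le\delta\ell\sqrt{|t-t'|+\delta}$ throughout it. The block length is polynomial in $1/\delta$. Gaussian maximal inequalities and a union bound on a grid of mesh $\delta$ therefore show that a block is quiet with probability at least $1-\delta$. On a quiet block, over any bounded time without a reset, the potential stays within $O(\delta\ell)$ of its noiseless counterpart. Assume for now that $X\ge-1$ at the start of the block.

*Synchronization.* Extend the synchronizing cycle periodically. Suppose that a noiseless pulse at time $d$ is followed by one at $\Delta_0+\Psi(d)$. The map $\Psi$ is increasing, and $\Psi(0)=0$. Define
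$$H(d)=\int_d^{d+\Delta_0}\lambda(s)e^{-\gamma(d+\Delta_0-s)}ds,\qquad\text{so that}\qquad H'=(1-e^{-\gamma\Delta_0})\lambda-\gamma H.$$
The function $H$ lies strictly between its values for the constant drives $\lambda_0$ and $1$. It therefore increases where $\lambda=1$ and decreases where $\lambda=\lambda_0$, with slopes bounded away from zero. Since $H(0)=1$, the function $H-1$ has exactly two zeros per period, namely $0$ and some $d^*\in(0,\Delta_0)$.

The noiseless potential rises no faster than one, and it cannot return below threshold once above it. Hence $d-\Psi(d)$ has the sign of $H(d)-1$ and at least its magnitude. For some $c_1>0$ and all $d\in(d^*-\Delta_0,d^*)$, this gives
$$|\Psi(d)|\le|d|-c_1\operatorname{dist}\bigl(d,\{d^*-\Delta_0,\,0,\,d^*\}\bigr).\tag{11}$$

The drift below threshold is at least $\lambda_0-\gamma$. On a quiet block, successive pulse phases therefore satisfy $d_{j+1}=\Psi(d_j)+O(\delta\ell)$. Suppose the first pulse of stage 2 has phase at least $\delta\ell^2$ away from $d^*$, modulo $\Delta_0$. Then (11) brings $|d_j|$ below $2\delta\ell^2$ within $O(1/\delta)$ cycles and keeps it there. In particular, a pulse occurs within $2\delta\ell^2$ of $t_0$. Renumber it $T_0$.

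It remains to bound the probability of a bad first phase. The noiseless time of that first pulse is a bi-Lipschitz function of the potential at the start of stage 2. The bad potentials thus lie in a bounded number of intervals of length $O(\delta\ell^2)$. Under full drive and the quiet bound, the potential rises at rate at least $1-\gamma$, up to an error $O(\delta\ell)$. It therefore spends time $O(\delta\ell^2)$ in these intervals during $[0,1]$. Since $\Theta$ is uniform and independent of the noise, synchronization fails with probability $O(\delta\ell^2)$.

*Data.* Write $T_i=t_i+d_i$ and $\tilde d_i=(e^{\gamma d_i}-1)/\gamma$. Suppose that $|\tilde d_{i-1}|\le3\delta\ell^2$. The potential then stays within $O(\delta\ell^2)$ of the planned cycle, so the next pulse has $|d_i|<a$. Since $\lambda=1$ within distance $a$ of $t_{i-1}$ and $t_i$, solving (1) gives exactly
$$\tilde d_i=\rho(\Delta_i)\tilde d_{i-1}-\frac{\zeta_i}{1-\gamma},\qquad\rho(\Delta)=\frac{e^{-\gamma\Delta}}{1-\gamma},\qquad\zeta_i=\int_{T_{i-1}}^{T_i}e^{-\gamma(t_i-s)}dM(s).\tag{12}$$
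Because $\mathcal I$ lies above $t_{\min}$, we have $\sup_{\mathcal I}\rho<1$. Also $\zeta_i=O(\delta\ell)$, by integration by parts. The bound $|\tilde d_i|\le3\delta\ell^2$ therefore propagates through the block.

Replacing the limits in $\zeta_i$ by $t_{i-1}$ and $t_i$ changes it by $O(\delta^{3/2}\ell^2)=o(\delta)$. Given the waveform, the resulting variables are independent centered Gaussians with variances at most $(1+\varepsilon)\delta^2v_*(\Delta_i)$.

Let $\hat Y_i$ be the point of $\mathcal I$ nearest the observed IPI, so that $\hat Y_i-\Delta_i=O(\delta\ell^2)$. By (12) and Chebyshev's inequality, outside a further event of probability $O(1/L)$,
$$\max_i|d_i|\le\sqrt\delta,\qquad\sum_{i=1}^Lw_\gamma(\hat Y_i)^2\bigl(d_i-\rho(\hat Y_i)d_{i-1}\bigr)^2\le(1+2\varepsilon)L\delta^2.\tag{13}$$

*Decoding.* The decoder takes the pulse nearest $t_0$ and the next $L$ pulses. It looks for the unique inner codeword whose planned times satisfy (13).

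For a fixed observation, the map from a candidate codeword to $(d_i-\rho(\hat Y_i)d_{i-1})_i$ is affine with determinant $\pm1$. The candidates that pass the test therefore fill a volume of at most
$$\bigl(2\pi e(1+2\varepsilon)\delta^2\bigr)^{L/2}\Big/\prod_iw_\gamma(\hat Y_i).$$
Their coordinates are within $2\sqrt\delta$ of the $\hat Y_i$. On this set, the codeword density is at most $Z_{\mathcal I}^{-L}e^{-cmL+o(L)}\prod_iw_\gamma(\hat Y_i)$.

Use $\mathcal M_0=\lfloor e^{LR_0}\rfloor$ inner codewords, where
$$R_0=\log Z_{\mathcal I}+cm-\tfrac12\log(2\pi e\delta^2)-2\varepsilon .$$
The probability that some wrong codeword passes is then at most $e^{-L\varepsilon/2}$. Altogether, given the past and $X\ge-1$ at its start, a block fails with probability at most $\sqrt\delta$.

*Many blocks.* The leak only raises a negative potential, so
$$X(t)\ge\inf_{s\le t}\bigl[(A+M)(t)-(A+M)(s)\bigr].$$
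For each fixed message, the waveforms and noises of successive blocks are i.i.d. under the random code. Extend them to negative times. At block starts, the right side becomes a stationary ergodic sequence, and it is below $-1$ with probability $e^{-2/\delta^2}$. By the ergodic theorem and the martingale law of large numbers, at most $2\sqrt\delta\,n$ of $n$ blocks fail, with probability tending to one.

The greedy Gilbert–Varshamov construction gives an outer code of length $n$ and relative distance $5\sqrt\delta$, with at least $2^{-n}\mathcal M_0^{n(1-5\sqrt\delta)}$ words. It corrects these failures at a cost of $O(\sqrt\delta\,\ell)$ nats per pulse.

Finally, a quiet, synchronized block contains $L+O(L^{2/3})$ pulses. The pulse count of any block has second moment $O(L^2)$, since each IPI exceeds $t_{\min}/2$ with conditional probability at least one half. By the Cauchy–Schwarz inequality, $E|N(\tau)-nL|=O(nL\delta^{1/4})$.

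Markov's inequality now selects deterministic codes that satisfy this bound and have vanishing error probability. Along a subsequence, $\tau/EN(\tau)$ converges to $m+O(\delta^{1/4})$. Thus
$$V_{\rm ff}(c)\ge\log Z_{\mathcal I}-\tfrac12\log(2\pi e\delta^2)-2\varepsilon-o(1).$$
Let $\varepsilon\to0$ and let $\mathcal I$ increase to $(t_{\min},t_{\max})$. ∎
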